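# THE OPTIMAL BREAKDOWN RATE OF GAUSSIAN REGRESSION WHEN $p/n\to\gamma\in(0,1/3)$

Claude

*Autonomous unpublished manuscript*

## Abstract

The breakdown rate of Mazzi (1991) compares the speeds at which maximum bias curves diverge. We study it for $n$ observations with $p$ Gaussian regressors and Gaussian errors, where $p/n\to\gamma\in(0,1)$ and an adversary who sees the sample replaces a fraction $\epsilon$ of it. Put $\delta=1-\gamma-2\epsilon$ and $H(\gamma)=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)$. We let first $n\to\infty$ and then $\delta\downarrow0$.

For $\gamma<1/3$ the smallest possible maximum bias is asymptotically equal, constant included, to
$$\Psi(\delta)=(1-\gamma)\sqrt{\frac{e}{\gamma\delta}}\;\exp\frac{H(\gamma)}{\delta}.$$
It is attained by one regression, scale and affine equivariant estimate. This estimate does not use $\epsilon$, and on clean samples it equals least squares with probability tending to one. The lower bound holds for every $\gamma<1$.

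For every $\gamma<1$, the least quantile, least trimmed squares, S-, τ- and MM-estimates, with the usual loss functions and tuned for the highest breakdown point, have maximum bias $\Psi^{2+o(1)}$. A least quantile estimate whose quantile is chosen from the data has maximum bias $\Psi^{1+o(1)}$.

## Chapter 1. Introduction

The maximum bias curve $B_T(\epsilon)$ records how far a fraction $\epsilon$ of outliers can move an estimate $T$ from its target. The breakdown point locates the asymptote of this curve, but does not say how early the curve becomes large.

Mazzi (1991) proposed to measure the approach to the asymptote by the *breakdown rate*, the limiting ratio of $B_T$ to the curve of a baseline estimate. Her baseline was the S-estimate with a jump loss, following the minimax theory of Martin, Yohai and Zamar (1989). She computed the rates of S-estimates (Rousseeuw and Yohai, 1984), MM-estimates (Yohai, 1987) and τ-estimates (Yohai and Zamar, 1988). This work was continued by Berrendero, Mazzi, Romo and Zamar (1998); see also Berrendero, Mendes and Tyler (2007). He and Simpson (1993) bounded the bias of all estimates from below, and the projection estimates of Maronna and Yohai (1993) come within a factor of about two of the minimum.

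In that theory $p$ is fixed and the sample is infinite. The thesis ends by asking whether its conclusions hold in finite samples, and how efficient an estimate with a given breakdown rate can be.

In a finite sample the highest breakdown point of a regression equivariant estimate is $(\lfloor (n-p)/2\rfloor+1)/n$ (Rousseeuw, 1984; Rousseeuw and Leroy, 1987). To retain this effect we keep the number of observations per parameter finite, $p/n\to\gamma>0$. The asymptote is then at $\epsilon^*=(1-\gamma)/2$. The following example indicates what happens near it.

EXAMPLE: Suppose that $m$ observations may be replaced. Let $S$ be a set of $k=n-2m$ observations and $\hat\theta_S$ its least squares fit. The true parameter $\theta$ and its reflection $2\hat\theta_S-\theta$ have the same likelihood on $S$. The adversary keeps $S$ and $m$ other observations, and places the outliers near the reflected hyperplane. Each hyperplane is now supported by $n-m$ points.

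For a fixed $S$, with $d=k-p$ small compared with $k$, the chance that $\|\hat\theta_S-\theta\|>r$ is roughly $(\sqrt{ek/d}/r)^d$. There are $\binom nk$ choices of $S$, which suggests a bias of
$$\sqrt{ek/d}\;\binom nk^{1/d}\approx\Psi(\delta).$$
This is only a heuristic. The subsamples are strongly dependent, and an estimate might recognize which hyperplane was manufactured.

We prove that no estimate does asymptotically better than $\Psi$ (Theorem 1). For $\gamma<1/3$, one equivariant and fully efficient estimate attains $\Psi$ (Theorem 2). The classical high breakdown estimates have twice the optimal exponent (Theorem 3), and a simple modification restores the optimal exponent (Theorem 4).

The closest earlier results are of two kinds. On the statistical side, Gao (2020) obtained the order $\sqrt{p/n}+\epsilon$ for regression when both terms are small. Near the breakdown point, Chen, Sridharan and Steurer (2025) and Peng and Neykov (2026) obtained optimal orders for estimating a mean. There the effective sample size is $n-2m$ and there is no exponential divergence.

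On the side of random matrices, Fickus and Mixon (2012) and Wang (2014) bounded the conditioning of all row submatrices by union bounds. Shmalo (2026) and Häggblom (2026) found the exponential order of the least singular value over square submatrices by second moment arguments; see also Wen, Häggblom and Yang (2026). Azar, Feldman and Nadler (2025) studied least squares under deletions. To our knowledge, none of this work gives the constant or the exponent of the optimal regression bias.

Several devices in our proofs are borrowed. Combining a second moment with concentration goes back to Frieze (1990). Counting only balanced configurations follows Achlioptas and Peres (2004), and transferring very unlikely events between a planted and an unplanted model follows Achlioptas and Coja-Oghlan (2008). The moment formulas are of Kac–Rice type. Adapting to $\epsilon$ by intersecting confidence sets is in the spirit of Lepskii (1990).

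## Chapter 2. Quantitative Robustness with Many Regressors

### 2.1 The Regression Model

The clean observations are independent, with
$$y_i=\boldsymbol x_i^\top\theta+\sigma u_i,\qquad \boldsymbol x_i\sim\mathcal N(0,\Sigma),\quad u_i\sim\mathcal N(0,1),$$
where $u_i$ is independent of $\boldsymbol x_i\in\mathbb R^p$, $\sigma>0$ and $\Sigma$ is positive definite. We write $X$ for the design matrix, $X_S$ for its rows in $S$, and $P_0$ for the law of $(X,u)$ when $\Sigma=I$.

Throughout, $p/n\to\gamma\in(0,1)$ and $H=H(\gamma)$. Unless stated otherwise, the positive constants $c,C$ depend only on $\gamma$. Inequalities are asserted for $\delta$ small enough and then $n$ large enough.

### 2.2 The Maximum Bias and the Breakdown Rate

An estimate $T$ is a sequence of Borel functions of the sample. We use the replacement contamination of Donoho and Huber (1983). Let
$$b_n(T,\epsilon)=\sup_{Z'}\ \sigma^{-1}\big\|\Sigma^{1/2}(T(Z')-\theta)\big\|,$$
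where $Z'$ ranges over the samples that differ from the clean one in at most $m=\lfloor\epsilon n\rfloor$ observations. This supremum is universally measurable. The *maximum bias curve* is
$$B_T(\epsilon)=\inf\Big\{b:\ \sup_{\theta,\sigma,\Sigma}P\{b_n(T,\epsilon)>b\}\to0\Big\}.$$
With $\delta=1-\gamma-2\epsilon=2(\epsilon^*-\epsilon)$, define the *breakdown rate* by
$$BR(T)=\limsup_{\epsilon\uparrow\epsilon^*}B_T(\epsilon)/\Psi(\delta).$$
For $\gamma<1/3$, Corollary 1 will show that this is a comparison with the best of all estimates.

### 2.3 Subsamples of a Gaussian Sample

Let $s_1(G)\le s_2(G)$ be the two smallest singular values of a matrix $G$. Let $R_j$ denote a chi variable with $j$ degrees of freedom, so that $ER_j^a=2^{a/2}\Gamma((j+a)/2)/\Gamma(j/2)$ for $a>-j$. We use four standard facts.

- **(F1)** If $G$ is a $j\times i$ standard Gaussian matrix, $j\ge i\ge2$, and $a=j-i+1$, then $P\{s_1(G)\le s\}\le(e\sqrt j\,s/a)^a$ (Halko, Martinsson and Tropp, 2011, Proposition A.3). Since probabilities are at most one, the outer exponent may be lowered.
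- **(F2)** For the same $G$, $\det(G^\top G)$ is distributed as a product of independent $R_a^2,\dots,R_j^2$. For a fixed $i\times2$ matrix $A$ of rank two, $\det(A^\top A)/\det(A^\top(G^\top G)^{-1}A)$ is distributed as $R_a^2R_{a+1}^2$ (Muirhead, 1982, Section 3.2).
- **(F3)** For $n$ independent observations and an event $A$, the probability that the sample differs from every member of $A$ in at least $t$ observations is at most $e^{-t^2/n}/P(A)$ (Talagrand, 1995, Proposition 2.1.1).
- **(F4)** If $\phi$ is the angle between a fixed and a uniform direction in $\mathbb R^j$, then $E(\sin\phi)^{-a}\le C\sqrt j$ for $0\le a\le j-2$. Indeed, the density of $\phi$ is proportional to $\sin^{j-2}\phi$.

Put $\gamma_n=(p+1)/n$, $H_n=H(\gamma_n)$ and
$$W(x)=(1-\gamma_n)\sqrt{\frac e{\gamma_nx}}\,\exp\Big(\frac{H_n}x+\frac x{\gamma_n}\Big).$$
The *excess* of a set $S$ of observations is $x=(|S|-p-1)/n$. Let $G_S=[X_S,u_S]$. Let $\nu_S$ be the length of the least squares residual of $u_S$ on $X_S$, and $g_S$ the component of $u_S$ along a left singular vector for $s_1(X_S)$.

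**Lemma 1:** *With $P_0$-probability tending to one, every $S$ with excess $x\ge n^{-1/3}$ satisfies*
$$\|G_S\|\le3\sqrt n,\qquad s_1(G_S)\ge cx\sqrt n\,e^{-H_n/x},\tag{2.1}$$
$$s_2(X_S)\ge cx\sqrt n\,e^{-H_n/(2x)},\tag{2.2}$$
$$\frac{g_S^2+\nu_S^2}{2\nu_S\,s_1(X_S)}\le W(x).\tag{2.3}$$

**Proof:** The bound on the norm is standard. Put $j=|S|$ and $a=nx$. By concavity of the entropy,
$$\binom nj\le e^{nH(j/n)}\le\Big(\frac{1-\gamma_n}{\gamma_n}\,e^{H_n/x}\Big)^a.\tag{2.4}$$
For small $c$, (F1) and (2.4) bound by $2^{-a}$ the probability that the second part of (2.1) fails for some set of size $j$.

Let $A$ be an independent $p\times2$ standard Gaussian matrix, and let $A_0$ be its $2\times2$ block along the two least right singular vectors of $X_S$. Then
$$\det\big(A^\top(X_S^\top X_S)^{-1}A\big)\ge(s_1s_2)^{-2}(\det A_0)^2,$$
and $A_0$ is standard Gaussian and independent of $X_S$. Taking moments of order $a/2$ and using (F2) and Stirling's formula,
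$$E(s_1s_2)^{-a}\le\frac{ER_p^a\;ER_{p-1}^a\;ER_{a+2}^{-a}\;ER_{a+3}^{-a}}{ER_1^a\;ER_2^a}\le(Cn/a^2)^a.$$
Hence $P\{s_2\le s\}\le(Cns^2/a^2)^a$, and (2.2) follows in the same way.

The variables $g_S\sim\mathcal N(0,1)$, $\nu_S\sim R_{a+1}$ and $s_1(X_S)$ are independent. In polar coordinates on $\mathbb R^{a+2}$, $(g_S^2+\nu_S^2)/(2\nu_S)=R_{a+2}/(2\sin\phi)$. By (F4) and Stirling's formula, its moment of order $a$ is at most $n^C(a/e)^{a/2}$. So (F1), with outer exponent $a$, bounds the probability that $S$ violates (2.3) by
$$n^C\big(\sqrt{ej/a}\,/\,W(x)\big)^a.$$
Since $j/a\le(\gamma_n/x)e^{x/\gamma_n}$, multiplication by (2.4) leaves at most $n^Ce^{-nx^2/2}$. Summing over $j$ completes the proof. □

## Chapter 3. A Lower Bound for the Breakdown Rate

### 3.1 A Weighted Count of Unstable Subsamples

In this section and the next, $\delta$ is a small free parameter and $k$ is a sequence of integers with $(k-p)/n\to\delta$. Put
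$$d=k-p,\quad q=n-p,\quad\kappa=k/n,\quad N=\binom nk,\quad\nu^2=d/q,\quad\eta=\delta^5,\quad l_0=\delta^{3/2}n,$$
$$r_0=(1-\delta^{1/3})\sqrt{ek/d}\;N^{1/d},\qquad\rho=r_0/\sqrt q.$$
Since $H'(\gamma)=\log((1-\gamma)/\gamma)$,
$$\lim_nr_0=\big(1+O(\delta^{1/3})\big)\Psi(\delta)>e^{H/\delta}.\tag{3.1}$$
We write $A\preceq B$ if $A\le e^{C\eta n}B$, and $A\doteq B$ if also $B\preceq A$. This notation absorbs powers of $n$. We identify $\mathbb R^S$ with the vectors of $\mathbb R^n$ that vanish outside $S$.

Let $w$ be uniform on the unit sphere of $\mathbb R^n$ and put $\Pi=I-ww^\top$. Given $w$, let the columns of $X$ be independent $\mathcal N(0,\Pi)$. Call this law $P_1$. The vector $w$ will serve as the direction of the least squares residual of the whole sample.

For $|S|=k$ and $t\in\mathbb R^p$ put $z(t)=w_S-X_St$, and let $t_S$ minimize $\|z(t)\|$. Let $\Omega_S$ be the set of triples $(w,t,z)$, $z\in\mathbb R^S$, such that
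$$\big|\|w_S\|^2-\kappa\big|<\eta,\quad\rho<\|t\|<2\rho,\quad\big|\|z\|^2-\nu^2\big|<\eta\nu^2,\quad\big|\langle z,w\rangle-\nu^2\big|<\eta\nu^2,\tag{3.2}$$
$$\operatorname{vol}(w_L,z_L)>1/n\quad\text{for all }L\subset S\text{ with }|L|\ge l_0.\tag{3.3}$$
Here vol is the area of the parallelogram spanned by two vectors. The first condition in (3.2) is the balancing condition: $S$ carries its ordinary share of the residual. Define
$$F_S=\frac{1_{\Omega_S}(w,t_S,z(t_S))}{\det(X_S^\top X_S)}.$$

To compute moments, let $\varphi_\tau$ be the $\mathcal N(0,\tau^2I)$ density, in any dimension, and put
$$F_S^\tau=\int1_{\Omega_S}(w,t,z(t))\,\varphi_\tau\big(X^\top z(t)\big)\,dt.$$
Since $X^\top z(t)=X_S^\top X_S(t_S-t)$, we have $F_S^\tau\le1/\det(X_S^\top X_S)$. This bound is square integrable, by (F2) applied to the projection of $X_S$ orthogonal to $w_S$. The point $(w,t_S,z(t_S))$ lies on the boundary of $\Omega_S$ with probability zero. Hence $F_S^\tau\to F_S$ almost surely and in $L^2$ as $\tau\to0$. Below, $\tau$ is small for the given $n$.

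Let $V_S=\mathbb R^S\cap w^\perp$, and write
$$z=\frac{\langle z,w\rangle}{\|w_S\|^2}\,w_S+\lambda b,\qquad b\in V_S,\quad\|b\|=1,\quad\lambda>0.$$
Under (3.2),
$$\lambda^2=\nu^2(1-\nu^2/\kappa)(1+O(\eta)),\qquad\|\Pi z\|^2=\nu^2(1-\nu^2)(1+O(\eta)).\tag{3.4}$$
For a balanced $w$, let $\mu_S^w$ be the measure on the pairs $(t,z)$ satisfying (3.2) with density
$$(2\pi\|t\|^2)^{-k/2}\;\varphi_\tau\Big(\frac{\langle z,w\rangle-\|z\|^2}{\|t\|}\Big)\,\big(2\pi\|\Pi z\|^2\big)^{-(p-1)/2}.$$
Under this measure, given $\|t\|$, $\|z\|$ and $\langle z,w\rangle$, the directions $v=t/\|t\|$ and $b$ are independent and uniform.

Integrate in polar coordinates, using (3.4). The unit sphere of $\mathbb R^j$ has area $(2\pi e/j)^{j/2}$ up to a power of $j$. We find that the mass of $\mu_S^w$ is $\doteq M$, uniformly in balanced $w$, where
$$M=(e/p)^{p/2}(e/k)^{k/2}(\nu/\rho)^d\,(1-\nu^2/\kappa)^{k/2}(1-\nu^2)^{-p/2}.\tag{3.5}$$

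**Lemma 2:** *$E_1F_S\doteq M$, and $E_1F_S^2\le Ne^{-\delta^{4/3}n/2}M^2$.*

**Proof:** Fix $w$ and $t$. The vector $X_St=w_S-z$ is normal with covariance $\|t\|^2(I-w_Sw_S^\top)$. Under (3.2) its density is $\doteq(2\pi\|t\|^2)^{-k/2}$, because $\rho^{-2}\le\eta n$.

The component of $X^\top z$ along $v$ is $(\langle z,w\rangle-\|z\|^2)/\|t\|$. Given $z$, the other $p-1$ components are independent $\mathcal N(0,\|\Pi z\|^2)$. Each contributes a factor $(2\pi(\tau^2+\|\Pi z\|^2))^{-1/2}$. Therefore
$$E_1F_S^\tau\doteq E_w\,\mu_S^w\{(3.3)\text{ holds}\},$$
where unbalanced $w$ contribute zero.

The vector $w$ is balanced with probability tending to one. Condition (3.3) removes only a vanishing fraction of the mass. Indeed, by rotation invariance in $\mathbb R^S$, the plane of $w_S,z$ is distributed as the span of a $k\times2$ Gaussian matrix $A$, and
$$\operatorname{vol}(w_L,z_L)\ge c\nu\,s_1(A_L)^2/\|A\|^2.$$
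By (F1), the probability that $s_1(A_L)\le n^{1/3}$ for some $|L|\ge l_0$ is at most $2^k(en^{5/6}/(l_0-1))^{l_0-1}\to0$. Together with $\|A\|\le3\sqrt n$, this proves the first assertion.

For the second, project the $p-1$ columns of $X_S$ in directions orthogonal to $v$ onto $\mathbb R^S\cap\{w,z\}^\perp$. Given $w$ and $z$, this yields a $(k-2)\times(p-1)$ standard Gaussian matrix $G$ independent of $X^\top z$. Since $X_Sv$ lies in the span of $w_S$ and $z$,
$$\det(X_S^\top X_S)\ge\|X_Sv\|^2\det(G^\top G)\ge c\rho^{-2}\det(G^\top G).$$
By (F2), $E\det(G^\top G)^{-1}=\prod_{i=d}^{k-2}(i-2)^{-1}\doteq d!/k!$. Hence
$$E_1F_S^2=\lim_{\tau\to0}E_1\big[F_S^\tau/\det(X_S^\top X_S)\big]\preceq M\,d!/k!.$$
Now $\rho/\nu=r_0/\sqrt d$, and
$$(p/k)^{p/2}=e^{-d/2+O(\delta^2n)},\qquad(1-\nu^2/\kappa)^{-k/2}(1-\nu^2)^{p/2}=e^{d/2+O(\delta^2n)}.$$
Stirling's formula and (3.5) give
$$\frac{d!}{k!\,M}=\Big(r_0\sqrt{\frac d{ek}}\Big)^de^{O(\delta^2n)}=N(1-\delta^{1/3})^de^{O(\delta^2n)},$$
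and the assertion follows. □

### 3.2 Pairs of Subsamples

Primes refer to a second set $S'$ of size $k$. Put
$$J=S\cap S',\qquad j=|J|,\qquad l=k-j,\qquad h=\max(j-p+3,0).$$
Let $\psi$ be the angle between $\Pi z$ and $\Pi z'$. Let $D$ be the distance from $z_J$ to the span of $w_J$ and $z'_J$.

**Lemma 3:** *If $l\ge l_0$, then*
$$\frac{E_1F_SF_{S'}}{M^2}\preceq E_w\sup E_{b,b'}\Big[(\sin\psi)^{2-p}\big(2\rho\sqrt h/D\big)^h\Big].\tag{3.6}$$
*Only $w$ balanced for both sets contribute. The supremum is over the values of $\|z\|,\langle z,w\rangle,\|z'\|,\langle z',w\rangle$ allowed by (3.2). The directions $b,b'$ are independent and uniform, and the last factor is one if $h=0$.*

**Proof:** Fix $w,t,t'$. Put $\varrho=\langle v,v'\rangle$ and $s=\sqrt{1-\varrho^2}$. Each of the $p-2$ columns in directions orthogonal to $v$ and $v'$ contributes to
$$E\big[\varphi_\tau(X^\top z)\,\varphi_\tau(X^\top z')\big]$$
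at most the maximum of a bivariate normal density, namely $(2\pi\|\Pi z\|\|\Pi z'\|\sin\psi)^{-1}$.

Put $\xi=Xv$, $\xi'=Xv'$, $\zeta=(\xi'-\varrho\xi)/s$ and $\zeta'=(\xi-\varrho\xi')/s$. The factors $\varphi_\tau(\langle\xi,z\rangle)$ and $\varphi_\tau(\langle\xi',z'\rangle)$ are those in $\mu_S^w$ and $\mu_{S'}^w$. It remains to treat $\varphi_\tau(\langle\zeta,z\rangle)\varphi_\tau(\langle\zeta',z'\rangle)$.

Regard $(\xi,\xi')$ as a pair of standard Gaussian vectors with correlation $\varrho$, conditioned on $\langle\xi,w\rangle=\langle\xi',w\rangle=0$. These two forms have density $1/(2\pi s)$ at zero. Before conditioning, the density of $(\xi_S,\xi'_{S'})$ is at most
$$(2\pi)^{-k}s^{-j}\exp\Big(-\frac{\|\xi_J-\varrho\xi'_J\|^2}{2s^2}\Big)\le(2\pi)^{-k}s^{-j}\exp\Big(-\frac{D^2}{8\rho^2s^2}\Big).$$
Here we used $\xi_S=(w_S-z)/\|t\|$ and its analogue for $S'$.

Let $L=S\setminus S'$ and $L'=S'\setminus S$. Given $\xi_S$, $\xi'_{S'}$ and the rows outside $S\cup S'$, the vectors $\zeta_L$ and $\zeta'_{L'}$ are independent standard Gaussian. Up to constants,
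$$\langle\zeta,z\rangle=\langle\zeta_L,z_L\rangle,\qquad\langle\xi',w\rangle=s\langle\zeta_L,w_L\rangle,$$
and similarly for $\langle\zeta',z'\rangle$ and $\langle\xi,w\rangle$. By (3.3), the joint density of these four forms is at most $n^2/(2\pi s)^2$. So the conditioning and the two remaining factors together cost at most $n^2/s$.

We now drop (3.3) and change variables to $z,z'$:
$$E_1F_S^\tau F_{S'}^\tau\preceq E_w\iint s^{-j-1}e^{-D^2/(8\rho^2s^2)}(\sin\psi)^{2-p}\,d\mu_S^w\,d\mu_{S'}^w.$$
The inequality $e^{-x^2/2}\le(\sqrt h/x)^h$ bounds the first two factors by $s^{2-p}(2\rho\sqrt h/D)^h$. By (F4), $Es^{2-p}\le C\sqrt p$. Letting $\tau\to0$ gives (3.6). □

**Lemma 4:** $E_1\big(\sum_SF_S\big)^2\preceq(NM)^2$.

**Proof:** Fix $S$ and let $S'$ be uniform. We must show that the mean of $E_1F_SF_{S'}/M^2$ is $\preceq1$.

*A general bound.* Write
$$f=\Pi z/\|\Pi z\|=\omega f_0+\sqrt{1-\omega^2}\,b,\qquad f_0=\Pi w_S/\|\Pi w_S\|.$$
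Then $f_0\perp V_S$ and $\omega^2\le C\delta$. Define $f',f_0',\omega'$ likewise. Let $l\ge l_0$ and condition on $b'$. Let $Q_1$ and $Q_2$ be the projections onto the nested spaces
$$\mathbb R^S\cap\{w,z'\}^\perp\ \supset\ \mathbb R^J\cap\{w,z'\}^\perp.$$
We have $\sin\psi\ge\sqrt{1-\omega^2}\,\|Q_1b\|$ and $D=\lambda\|Q_2b\|$, where $\lambda\ge\nu/2$.

The variables $\|Q_1b\|$ and $\|Q_2b\|/\|Q_1b\|$ are independent. Since $p-2+h\le k-3$, (F4) gives $E\|Q_1b\|^{2-p-h}\le C\sqrt k$. If $h>0$, then $j\ge p-2$ and $h\le d$, so
$$E\big(\|Q_2b\|/\|Q_1b\|\big)^{-h}=ER_{j-2}^{-h}\big/ER_{k-2}^{-h}\le C^d.$$
Also $(1-\omega^2)^{-p/2}\le C^d$ and $\rho\sqrt h/\nu\le r_0$. Thus, given $b'$,
$$E_b\Big[(\sin\psi)^{2-p}(2\rho\sqrt h/D)^h\Big]\le C^dr_0^h.\tag{3.7}$$
We divide the overlaps into four ranges.

*1. $l<l_0$.* There are at most $\exp(2nH(\delta^{3/2}))$ such sets $S'$. By Cauchy–Schwarz and Lemma 2, they contribute at most
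$$\exp\big(2nH(\delta^{3/2})-\delta^{4/3}n/2\big)\le1.$$

*2. $l_0\le l\le d+2$.* There are at most $\exp(2nH(2\delta))$ such sets. Here $h=d-l+3$, so
$$r_0^h/N\le(C/\delta)^dN^{-(l-3)/d}\le(C/\delta)^de^{-c\sqrt\delta\,n}.$$
By (3.6) and (3.7) the contribution is $\preceq1$.

*3. $l>d+2$ and $j>k(1+\gamma)/2$.* Here $h=0$. The mean of $j$ is $k\kappa$. By the inequality of Hoeffding (1963) for sampling without replacement, this range has probability at most $e^{-cn}$. That outweighs the factor $C^d$ in (3.7).

*4. $j\le k(1+\gamma)/2$.* Again $h=0$. The projection of $f'$ on $V_S$ has length at most $\omega'+\|b'_J\|$, and $E\|b'_J\|^2\le j/(k-1)$. By concentration on the sphere, there is $\pi_0<1$, depending only on $\gamma$, such that this length exceeds $\pi_0$ with probability at most $e^{-cn}$. By (3.7), that event contributes at most one.

Otherwise,
$$|\cos\psi|\le|a|+\pi_0|b_1|,\qquad a=\omega\langle f_0,f'\rangle,$$
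where $b_1$ is a coordinate of $b$ in a direction determined by $f'$. The function $g(x)=-\log(1-x^2)$ is even and convex, and $|a|\le(1-\pi_0)/2$. Hence
$$g(\cos\psi)\le\pi_0g(b_1)+(1-\pi_0)\,g\Big(\frac a{1-\pi_0}\Big)\le g(b_1)+Ca^2.$$
By (F4), $E_b(\sin\psi)^{2-p}\le C\sqrt k\,e^{Cna^2}$.

Now $\langle\Pi w_S,\Pi w_{S'}\rangle=\|w_J\|^2-\|w_S\|^2\|w_{S'}\|^2$. The balancing conditions therefore give
$$a^2\le C\delta\Big[\langle f_0,b'\rangle^2+\big(\|w_J\|^2-j/n\big)^2+\big(j/n-\kappa^2\big)^2+\eta^2\Big].$$
Integrate in turn over $b'$, $w$ and $S'$. At each step the relevant variable inside a square has tails bounded by $2e^{-cnt^2}$. This is concentration on the sphere for the first two, and Hoeffding's inequality for the third. For small $\delta$ we obtain $Ee^{Cna^2}\le Ce^{C\eta^2n}\preceq1$. □

**Proposition 1:** *There are random $X$, $u$, $u'$, $\Delta\in\mathbb R^p$ and $S$, with $|S|=k$, such that*
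$$u_S-u'_S=X_S\Delta,\qquad\|\Delta\|\ge(2-o_P(1))r_0,\qquad\|X_S\Delta\|\le\sqrt n\,\|\Delta\|/r_0.$$
*The samples $(X,u)$ and $(X,u')$ have the same law $Q$, and for every event $A$,*
$$Q(A)\le e^{C\delta^5n}P_0(A)^{1/4}.\tag{3.8}$$

**Proof:** Under $P_0$ write $u=X\beta+Rw$, where $w$ is a unit vector orthogonal to the columns of $X$. Given $X$, the variables $\beta$, $R\sim R_q$ and $w$ are independent, and $w$ is uniform.

The laws of $(X,w)$ under $P_0$ and $P_1$ are both invariant under the orthogonal group of $\mathbb R^n$. This group acts transitively on the pairs with a given $X^\top X$. That matrix is Wishart with $n$ degrees of freedom under $P_0$, and with $n-1$ under $P_1$. So $dP_0/dP_1$ is proportional to $\det(X^\top X)^{1/2}$. By (F2) and the identity $ER_i^{-1}=1/ER_{i-1}$,
$$E_0(dP_1/dP_0)^2=\prod_{i=q}^{n-1}ER_i\,ER_i^{-1}=ER_{n-1}/ER_{q-1}\le C.\tag{3.9}$$

Choose $S$ uniformly. Draw $(X,w)$ with density $F_S/E_1F_S$ relative to $P_1$, and then draw $\beta,R$ as under $P_0$. With $z=z(t_S)$, put
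$$u=X\beta+Rw,\qquad u'=X\beta+R(2z-w),\qquad\Delta=2Rt_S.$$
The three displayed properties follow from $w_S-z=X_St_S$, $\|t_S\|>\rho$ and $R/\sqrt q\to1$.

For fixed $X$, the vector $z$ is the projection of $w$ on $\mathbb R^S\cap\operatorname{col}(X)^\perp$. So $w\mapsto2z-w$ is an orthogonal map of $\operatorname{col}(X)^\perp$ and preserves $P_1$. It changes the sign of $t_S$ and preserves $z$, $\|w_S\|$, $\langle z,w\rangle$ and the areas in (3.3). It therefore preserves $F_S$, and the two samples have the same law.

Finally, Lemmas 2 and 4, (3.9) and two applications of Cauchy–Schwarz give (3.8). □

### 3.3 The Bound

**Theorem 1:** *Let $0<\gamma<1$, $\sigma=1$ and $\Sigma=I$. If $\delta=1-\gamma-2\epsilon>0$ is small enough, then every estimate $T$, which may use $\epsilon$, $\sigma$ and $\Sigma$, satisfies*
$$\inf_\theta P_\theta\big\{b_n(T,\epsilon)\le(1-C\delta^{1/4})\Psi(\delta)\big\}\to0.$$
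*In particular $B_T(\epsilon)\ge(1-C\delta^{1/4})\Psi(\delta)$, and $BR(T)\ge1$.*

**Proof:** Apply Proposition 1 with parameter $\delta+\delta^{9/4}$. By (3.1), $\lim r_0=(1+O(\delta^{1/4}))\Psi(\delta)$. Choose $C$ so that $b=(1-C\delta^{1/4})\Psi(\delta)$ is smaller than this limit.

Let $A_\theta$ be the set of $(X,u)$ for which the clean sample $(X,X\theta+u)$ has $b_n(T,\epsilon)\le b$. Suppose that, along a subsequence, $P_0(A_\theta)\ge\alpha>0$ for all $\theta$. Let $A_\theta^+$ consist of the samples within $\delta^{9/4}n/3$ replacements of $A_\theta$. By (F3) and (3.8),
$$1-Q(A_\theta^+)\le\alpha^{-1/4}\exp\big(C\delta^5n-\delta^{9/2}n/36\big)\to0,$$
uniformly in $\theta$.

Draw $\theta$ uniformly from a ball, independently of the variables in Proposition 1. As its radius grows, the total variation distance between the laws of $(\theta+\Delta,X,u')$ and $(\theta,X,u')$ tends to zero. So for large $n$ there is an outcome with
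$$(X,u)\in A_\theta^+,\qquad(X,u')\in A_{\theta+\Delta}^+,\qquad\|\Delta\|>2b.$$

The samples $(X,X\theta+u)$ and $(X,X(\theta+\Delta)+u')$ agree on $S$. Replace them by the samples given by nearby members of $A_\theta$ and $A_{\theta+\Delta}$. These agree in at least $k-2\delta^{9/4}n/3\ge n-2m$ observations. Hence one sample $Z'$ is within $m$ replacements of both. Then $T(Z')$ is within $b$ of both $\theta$ and $\theta+\Delta$, a contradiction. □

## Chapter 4. The Baseline Estimate

In this chapter $\gamma<1/3$, and $x_0>0$ is a small constant depending only on $\gamma$. The constants $c,C$ do not depend on $x_0$. On $(0,x_0]$ the function $W$ is decreasing and log-convex, and
$$e^{H_n/x}\le W(x)\le e^{1.01H_n/x}.$$

**Definition:** A *candidate* for an observed sample is a quadruple $a=(I_a,\theta_a,\sigma_a,\Sigma_a)$ with the following properties.

- The number $x_a=(2|I_a|-n-p-1)/n$ lies in $[n^{-1/3},x_0]$.
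- The standardized rows $\big(\Sigma_a^{-1/2}\boldsymbol x_i,\ (y_i-\boldsymbol x_i^\top\theta_a)/\sigma_a\big)$ satisfy (2.1)–(2.3) on every $S\subset I_a$ of excess at least $n^{-1/3}$, for every choice of the singular vector.

Put $\|t\|_a=\|\Sigma_a^{1/2}t\|/\sigma_a$ and
$$\mathcal K=\bigcap_a\big\{t:\ \|t-\theta_a\|_a\le e^{x_a}W(x_a)\big\}.$$
The estimate $T^*$ minimizes $\|y-Xt\|$ over $t\in\mathcal K$.

The set $\mathcal K$ is closed and convex, and equals $\mathbb R^p$ if there is no candidate. By the next lemma, $T^*$ exists and is unique whenever $X$ has rank $p$. For other $X$ there are no candidates, and we take the least squares solution of minimum norm.

The conditions on a candidate are semialgebraic and invariant under orthogonal maps of the standardized regressors. So $T^*$ is Borel, and it is regression, scale and affine equivariant on samples of full rank.

**Lemma 5:** *For large $n$, the set $\mathcal K$ is nonempty for every sample.*

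**Proof:** We may assume that a candidate exists.

*1. There are at most two groups of candidates.* Call $a$ and $b$ *near* if $I_a\cap I_b$ has excess at least $(1-3\gamma)/12$. For three candidates the sizes of the pairwise intersections sum to at least $3(n+p+1)/2-n$. One intersection thus has excess at least $(1-3\gamma_n)/6$, and two of the three are near.

For a near pair, (2.1) on $S=I_a\cap I_b$ shows that $n^{-1}\|sy_S-X_St\|^2$ is within constant factors of
$$\sigma_a^2\big(s^2+\|t-s\theta_a\|_a^2\big)$$
for all $(s,t)$. The same holds with $b$ in place of $a$. Consequently,
$$c\le\sigma_a/\sigma_b\le C,\qquad c\|\cdot\|_a\le\|\cdot\|_b\le C\|\cdot\|_a,\qquad\|\theta_a-\theta_b\|_a\le C.\tag{4.1}$$

Fix a candidate, labelled 1. The first group consists of the candidates near it. The remaining candidates are pairwise near and form the second group. Relations (4.1) hold within each group. If the second group is empty, then $\theta_1\in\mathcal K$. Otherwise fix a member 2 of it, and put $D=\theta_2-\theta_1$.

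If $\|D\|_a\le W(x_a)$ throughout the first group, then $\theta_2\in\mathcal K$, because $xW(x)\ge C$ for $x\le x_0$. If this holds throughout the second group, then $\theta_1\in\mathcal K$.

In the remaining case, choose from each group a candidate for which $\|D\|_a/W(x_a)$ exceeds one and is within a factor $1+1/n$ of its supremum over the group. Call them $a$ and $b$, labelled so that $x_a\ge x_b$. Let $S\subset I_a\cap I_b$ have $|I_a|+|I_b|-n$ elements. Its excess is $x=(x_a+x_b)/2$. Put $Y=e^{H_n/x}$.

*2. The two chosen candidates have comparable sizes.* One of $\theta_1,\theta_2$ belongs to the group of $b$. By (2.1) and (4.1), its residual vector on $S$ has length at most $C\sigma_b\sqrt n$. Apply the lower bound in (2.1), for candidate $a$, to this vector. Then exchange the roles of $a$ and $b$. We get
$$W(x_a)\le Cx^{-1}Y\sigma_b/\sigma_a,\qquad W(x_b)\le Cx^{-1}Y\sigma_a/\sigma_b.$$
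Write $x_a=(1+h)x$ and $x_b=(1-h)x$. The product of the two inequalities gives $Y^{2/(1-h^2)}\le Cx^{-2}Y^2$. For small $x_0$ this forces $h\le0.01$, and then
$$Y^{0.99}\le W(x_a)\le W(x_b)\le Y^{1.1},\qquad Y^{-0.02}\le\sigma_a/\sigma_b\le Y^{0.02}.\tag{4.2}$$

*3. A compromise between them.* Let $\hat\theta_S$ be the least squares fit on $S$ and $\nu>0$ the length of its residual. Let $s_a$ be the least singular value of $X_S\Sigma_a^{-1/2}$ and $\beta_a$ a corresponding unit left singular vector. Put $g_a=\langle\beta_a,y_S-X_S\theta_a\rangle$, choosing the sign so that $g_a\ge0$. Use the same notation for $b$. Condition (2.3) reads
$$\frac{g_i^2+\nu^2}{2\nu}\le\sigma_is_iW(x),\qquad i=a,b.$$

Let $\lambda=W(x)/W(x_a)\ge1$. Log-convexity gives $\lambda W(x)\le W(x_b)$. Put $z=\nu(\lambda-\lambda^{-1})/2$ and define $t$ by
$$X_St=X_S\hat\theta_S-\min(g_a,z)\,\beta_a.$$
The inequalities $(g_a-\lambda\nu)^2\ge0$ and $(\lambda g_b-\nu)^2\ge0$ say that
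$$g_a-z\le\frac{g_a^2+\nu^2}{2\lambda\nu},\qquad g_b+z\le\lambda\,\frac{g_b^2+\nu^2}{2\nu}.$$
Therefore
$$\big|\langle\beta_i,X_S(t-\theta_i)\rangle\big|\le\sigma_is_iW(x_i),\qquad i=a,b.\tag{4.3}$$

*4. The point $t$ serves every candidate.* Fix $i\in\{a,b\}$. Both $X_S(t-\theta_i)$ and $X_SD$ have length at most $C(\sigma_a+\sigma_b)\sqrt n$. By (2.2) and (4.2), both $t-\theta_i$ and $D$ lie within $Y^{0.6}$, in the norm $\|\cdot\|_i$, of the least singular line of candidate $i$.

By (4.3), the coordinate of $t-\theta_i$ along this line has absolute value at most $W(x_i)<\|D\|_i$. Hence
$$\|t-\theta_i-\alpha D\|_i\le3Y^{0.6}\quad\text{for some }|\alpha|\le W(x_i)/\|D\|_i.$$
For any candidate $j$ in the group of $i$, (4.1) now gives
$$\|t-\theta_j\|_j\le R+CY^{0.6},\qquad R=W(x_i)\|D\|_j/\|D\|_i.$$
We have $cY^{0.99}\le R\le CY^{1.1}$, and the choice of $i$ gives $R\le(1+1/n)W(x_j)$.

If $x_j<x/2$, then $W(x_j)\ge Y^2\ge R+CY^{0.6}$. If $x_j\ge x/2$, then, since $n^{-1/3}\le x\le x_0$,
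$$R+CY^{0.6}\le(1+1/n)(1+Y^{-0.3})W(x_j)\le e^{x_j}W(x_j).$$
Thus $t\in\mathcal K$. □

**Theorem 2:** *Let $0<\gamma<1/3$. The equivariant estimate $T^*$, which uses none of $\epsilon,\sigma,\Sigma$, has the following properties.*

- *$B_{T^*}(\epsilon)<\infty$ for every $\epsilon<\epsilon^*$.*
- *$B_{T^*}(\epsilon)\le e^{C\delta}\Psi(\delta)$ for $0<\delta<x_0$.*
- *On a clean sample, $T^*$ equals the least squares estimate with probability tending to one.*

**Proof:** Suppose that the standardized clean sample satisfies the conclusions of Lemma 1. After any $m$ replacements, the true parameters and a suitable set of unreplaced observations form a candidate $a$ with $x_a\to\min(\delta,x_0)$. Since $T^*\in\mathcal K$, we have $b_n(T^*,\epsilon)\le e^{x_a}W(x_a)$. This proves the first two assertions.

On the clean sample, (2.1) holds for the true parameters on the whole set $I_a$ of every candidate. So (4.1) holds between the true parameters and every candidate. By (2.1), the standardized error of least squares is at most $C$. The least squares estimate therefore belongs to $\mathcal K$. □

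**Corollary 1:** *If $0<\gamma<1/3$, then as $\epsilon\uparrow\epsilon^*$,*
$$\inf_TB_T(\epsilon)\ \sim\ B_{T^*}(\epsilon)\ \sim\ (1-\gamma)\sqrt{\frac e{\gamma(1-\gamma-2\epsilon)}}\;\exp\frac{H(\gamma)}{1-\gamma-2\epsilon}.$$

## Chapter 5. The Breakdown Rate of Estimates Based on Residuals

Here $0<\gamma<1$. The arguments involve only residuals, so we may take $\theta=0$, $\sigma=1$ and $\Sigma=I$. In Sections 5.1 and 5.2, constants may also depend on the estimate.

### 5.1 S-, τ- and MM-Estimates

Let $|r|_{(h)}(t)$ be the $h$-th smallest absolute residual of $t$, and put $Q_\alpha(t)=|r|_{(\lceil\alpha n\rceil)}(t)$. Let $\alpha^*=(1+\gamma)/2$.

**Definition:** An estimate has *fixed coverage* if there is a constant $K$ such that, for each small $\xi>0$ and all large $n$, every sample and every $t$ satisfy
$$Q_{\alpha^*-\xi}(T)\le\xi^{-K}Q_{\alpha^*+\xi}(t).\tag{5.1}$$

By a *loss* we mean an even function $\chi$, nondecreasing on $[0,\infty)$, with $0\le\chi(r)\le C|r|$ and $\chi(r)=1$ for $|r|\ge C$. Jump, truncated quadratic and bisquare functions are losses. Given $\beta_n\to\epsilon^*$, the M-scale is
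$$s(t)=\inf\Big\{s>0:\ n^{-1}\sum_i\chi(r_i(t)/s)\le\beta_n\Big\}.$$

**Proposition 2:** *The following estimates have fixed coverage:*

- *the least quantile and least trimmed squares estimates with $h/n\to\alpha^*$;*
- *the S-estimate, which minimizes $s(t)$;*
- *the τ-estimate, which minimizes $s(t)^2\sum_i\chi_2(r_i(t)/s(t))$, for continuous losses with $\chi_2\ge c\chi$;*
- *the MM-estimate, which minimizes $\sum_i\chi_2(r_i(t)/\hat s)$ with $\hat s=\min s(t)$, for continuous losses with $\chi_2\le\chi$.*

*As usual, the last two are taken to be the S-estimate when $\hat s=0$.*

**Proof:** The least quantile case is immediate. The trimmed criterion $n^{-1}\sum_{i\le h}|r|_{(i)}^2$ lies between $\xi Q_{\alpha^*-\xi}^2/2$ and $Q_{\alpha^*+\xi}^2$.

If the mean loss at scale $s$ is at most $\beta_n$, then at most $n\beta_n$ absolute residuals exceed $Cs$. At any scale above $2CQ_{\alpha^*+\xi}/\xi$, the mean loss is at most $\epsilon^*-\xi/2\le\beta_n$. Hence
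$$Q_{\alpha^*-\xi}(t)/C\le s(t)\le2CQ_{\alpha^*+\xi}(t)/\xi,$$
which proves (5.1) for the S-estimate.

The τ-criterion is within constant factors of $ns(t)^2$. For the MM-estimate, comparison with the S-estimate gives $n^{-1}\sum_i\chi_2(r_i(T)/\hat s)\le\beta_n$. So $Q_{\alpha^*-\xi}(T)\le C\hat s$. □

### 5.2 The Exponent Is Doubled

**Lemma 6:** *Fix $0<\zeta<H$. For small $x>0$, with $P_0$-probability tending to one, there is a vector $t^\circ$ with $\|t^\circ\|\ge e^{(H-\zeta)/x}/3$ and with at least $(\gamma+x-3x^2)n$ absolute residuals not exceeding $x^{-1}e^{-\zeta/x}$.*

**Proof:** Apply Proposition 1 with parameter $x$ and $p+1$ regressors, taking $G=[X,u]$ as the design. By (3.1) and (3.8), with probability at least $e^{-Cx^5n}$ there are a unit vector $v$ and a set $S$ of size $(\gamma+x+o(1))n$ such that
$$\|G_Sv\|\le\sqrt n\,e^{-H/x}.$$

Put $a=e^{-(H-\zeta)/x}$. The band $\{a\le v_{p+1}\le2a\}$ has spherical measure at least $ca(1-4a^2)^{p/2}\ge e^{-x^5n}$. Multiply $G$ on the right by an independent uniform orthogonal matrix, which preserves its law. It follows that such a $v$ exists within the band with probability at least $e^{-Cx^5n}$.

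For $t^\circ=-(v_1,\dots,v_p)/v_{p+1}$ we have $\|t^\circ\|\ge1/(3a)$ and $\|u_S-X_St^\circ\|\le\sqrt n\,e^{-\zeta/x}$. At most $x^2n$ of these residuals exceed the stated bound. By (F3), the sample is within $x^2n$ replacements of one with this property, except with probability $\exp(Cx^5n-x^4n)\to0$. □

**Theorem 3:** *Let $0<\gamma<1$. Every estimate with fixed coverage, and in particular every estimate in Proposition 2, satisfies*
$$\lim_{\epsilon\uparrow\epsilon^*}\frac{\log B_T(\epsilon)}{\log\Psi(\delta)}=2.$$

**Proof:** Take $\xi=\delta^2$, and note that
$$\alpha^*-\epsilon=\gamma+\delta/2,\qquad\alpha^*+\epsilon=1-\delta/2.$$
The following statements hold with probability tending to one.

In every contaminated sample, $Q_{\alpha^*+\xi}(0)$ is at most the empirical $(1-\delta/3)$-quantile of the clean $|u_i|$, which is at most $1/\delta$. By (5.1), at least $(\gamma+\delta/2-\delta^2)n$ clean observations have absolute residual at most $\delta^{-C}$ under $T$. By (2.1),
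$$\|T\|\le\delta^{-C}\exp\frac H{\delta/2-2\delta^2}.$$
Hence $\limsup\delta\log B_T\le2H$.

For the converse, apply Lemma 6 with $x=\delta/2+3\delta^2$. Keep $\lceil(\gamma+\delta/2+2\delta^2)n\rceil$ observations with small residuals under $t^\circ$. Replace $m$ others by the point with regressor $t^\circ$ and response $\|t^\circ\|^2$. Then (5.1) gives
$$Q_{\alpha^*-\xi}(T)\le\delta^{-C}e^{-\zeta/x},$$
and the right side tends to zero with $\delta$.

If $\|T\|\le\|t^\circ\|/2$, every outlier has residual at least $\|t^\circ\|^2/2$ under $T$. The $\lceil(\alpha^*-\xi)n\rceil$ smallest residuals then belong to clean observations. This set has excess at least $(1-\gamma)/3$, so (2.1) gives $Q_{\alpha^*-\xi}(T)\ge c$, a contradiction.

Hence $B_T(\epsilon)\ge e^{(H-\zeta)/x}/6$, and $\liminf\delta\log B_T\ge2(H-\zeta)$. Let $\zeta\downarrow0$ and use $\delta\log\Psi(\delta)\to H$. □

### 5.3 Choosing the Coverage from the Data

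For $h\le n$ put $x_h=(2h-n-p-1)/n$, and let $U(x)=x^{-1}e^{H_n/x}$. Let $(T^\circ,\hat h)$ minimize
$$\sqrt{U(x_h)}\;|r|_{(h)}(t)$$
over all $t$ and all $h$ with $x_h\ge n^{-1/3}$.

**Theorem 4:** *Let $0<\gamma<1$. For small $\delta$,*
$$B_{T^\circ}(\epsilon)\le C\sqrt{\delta^{-1}\log(1/\delta)}\;\Psi(\delta).$$
*Consequently $\log B_{T^\circ}(\epsilon)/\log\Psi(\delta)\to1$.*

**Proof:** Take $h=n-m-\lceil\delta^2n\rceil$, so that $x_h\to\delta-2\delta^2$. With probability tending to one, every contaminated sample has $|r|_{(h)}(0)\le C\sqrt{\log(1/\delta)}$.

Among the $\hat h$ observations best fitted by $T^\circ$, at least $\hat h+h-n$ are clean. A set of that size has excess $(x_h+x_{\hat h})/2$. By (2.1), the log-convexity of $U$ and the minimizing property,
$$\|T^\circ\|\le C\sqrt{U(x_h)U(x_{\hat h})}\;|r|_{(\hat h)}(T^\circ)\le C\,U(x_h)\,|r|_{(h)}(0).$$
Finally $U(x_h)\le C\delta^{-1}e^{H/\delta}$. The last assertion follows from this bound and Theorem 1. □

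### 5.4 Conclusions

- With Gaussian regressors and errors and $0<\gamma<1/3$, the optimal breakdown rate is determined exactly. It is unaffected by equivariance, by ignorance of $\epsilon$, $\sigma$ and $\Sigma$, or by requiring full efficiency on clean data.

- The jump S-estimate is not a suitable baseline in this regime. Like the other estimates of Proposition 2, it has twice the optimal exponent, and no choice among those losses changes this. A fit with fixed coverage need retain only about $\delta n/2$ clean observations beyond $p$, whereas two fits of coverage $n-m$ share about $\delta n$ beyond $p$.

- For $1/3\le\gamma<1$ we have determined the optimal exponent, but not the constant. The argument of Lemma 5 with two groups does not apply there.

- The results concern an adversary who sees the sample, with $n\to\infty$ before $\epsilon\uparrow\epsilon^*$. We claim neither a small bias for $T^*$ at small $\epsilon$ nor a fast algorithm for $T^*$ or $T^\circ$.
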